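\documentclass[11pt,leqno]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\g}{\gamma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}
\def\arraystretch{1.3}

\title{Fixed-Price Approximations in Symmetric Multi-Unit Bilateral Trade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bilateral trade of $k$ identical units at one posted per-unit price. The buyer and the seller draw their valuations independently from a common distribution, and marginal values are nonnegative and non-increasing. For $k=1$, Kang, Pernice and Vondr\'ak proved that the best price guarantees exactly $\frac{2+\sqrt2}{4}$ of the optimal expected welfare. For $k=2$, the guarantee was known to lie between $1-1/e$ and $0.83693$.

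We determine the two-unit guarantee exactly: it is
$\min_{0\le\g\le1}\frac{5-4\g+\g^2}{6-4\g-\g^2+\g^3}=0.820133\ldots$.
For any number of units, and for a divisible good, we show that some price achieves $9/11=0.8181\ldots$ of the optimal welfare. This is within $0.002$ of the best possible guarantee for every even $k$ and for a divisible good.
\end{abstract}

\section{Introduction}

This paper concerns the welfare of fixed-price mechanisms when a seller holds $k$ identical units of a good and faces a single buyer. Each agent has a private valuation with non-increasing marginal values. We work in the ``symmetric'' case, in which the two valuations are independent draws from one known distribution. The designer posts a per-unit price, each agent says how many units they would trade at that price, and the smaller quantity changes hands. This mechanism is individually rational, strongly budget-balanced and dominant-strategy incentive compatible. We write $\rho_k$ for the fraction of the ``first-best'' expected welfare that the best price guarantees over all distributions.

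The main theorem of Kang, Pernice and Vondr\'ak \cite{KPV} is that $\rho_1=(2+\sqrt2)/4\approx0.8536$, and that posting the mean achieves this ratio. The constant is tight, but the theorem covers only one unit, and it cannot be applied unit by unit. The first trade matches the buyer's highest marginal value with the seller's lowest, and the last trade does the opposite. Symmetric agents therefore face asymmetric trades, all of which must use the same price. How much of the single-unit guarantee survives? We answer this question exactly for two units, and up to a small gap in general.

\subsection{Prior Work}

Myerson and Satterthwaite \cite{MS} showed that first-best welfare is in general incompatible with incentive compatibility, individual rationality and budget balance. For one unit, Hagerty and Rogerson \cite{HR} showed that dominant strategies and strong budget balance leave essentially only fixed prices. For one unit and arbitrary independent distributions, the $1-1/e$ guarantee of Blumrosen and Dobzinski \cite{BD} was improved in \cite{KPV,CW,LRW,GdK}. The exact constant, $0.738024\ldots$, was found independently by Jiang, Gao and Cai \cite{JGC} and by Lin et al.\ \cite{Lin}.

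The multi-unit model is that of Gerstgrasser et al.\ \cite{GGKLS}, who obtained a $(1-1/e)$-approximation for every $k$ without assuming symmetry. We know of no better published guarantee in the symmetric case for any $k\ge2$. The results closest to ours are two upper bounds for that case. Giambartolomei and de Keijzer \cite{GdK} obtained $\rho_2\le0.8372$, and Lin et al.\ \cite[Theorem D]{Lin} improved this to $\rho_2<0.83693$.

Our proofs borrow three ideas. Writing gains from trade as an integral over value levels goes back to McAfee \cite{McAfee}. Pricing at a possibly random quantile is used in \cite{BD,GGKLS}, and Cai and Wu \cite{CW} study order-statistic prices in the symmetric single-unit case. Finally, like the hard instance of \cite{KPV}, our hard instances combine zero values and moderate values with a very large value of vanishing probability.

\subsection{Our Results}

All of our results are for independent, identically distributed valuations with nonnegative, non-increasing marginal values and finite mean. The marginal values of one agent may be arbitrarily correlated.
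\begin{enumerate}
\item For atomless distributions and any number of units, the price at which expected demand is a $(3-\sqrt5)/2$ fraction of the stock gives a $(1+\sqrt5)/4$-approximation of welfare (Theorem~\ref{thm:golden}). This is tight for that price.
\item For two units, the optimal fixed-price ratio is $\rho^*=0.820133\ldots$ (Theorem~\ref{thm:two}). This improves both previous bounds and closes the gap between them.
\item For any number of units, and for a divisible good, some price gives a $9/11$-approximation (Theorem~\ref{thm:all}). For even $k$ and for a divisible good, no price guarantees more than $\rho^*$.
\end{enumerate}
We do not determine $\rho_k$ exactly for $k\ge3$.

\begin{table}[ht]
\small\centering
\begin{tabular}{|c|c|c|}
\hline
\textbf{Units} & \textbf{Previously known} & \textbf{This paper}\\ \hline
$k=1$ & $(2+\sqrt2)/4$* \ \cite{KPV} & \\ \hline
$k=2$ & $[1-1/e,\ 0.83693]$ \ \cite{GGKLS,Lin} & $\rho^*=0.820133\ldots$*\\ \hline
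even $k\ge4$ & $[1-1/e,\ 0.83693]$ \ \cite{GGKLS,Lin} & $[9/11,\ \rho^*]$\\ \hline
odd $k\ge3$ & at least $1-1/e$ \ \cite{GGKLS} & $[9/11,\ \min\{5/6,\ \rho^*+O(1/k)\}]$\\ \hline
\end{tabular}
\caption{The welfare guarantee $\rho_k$ of a per-unit price in the symmetric case. A star marks an exact value. Upper bounds for two units pass to even $k$ by repeating each marginal value.}
\end{table}

\section{Model}

\paragraph{Multi-Unit Bilateral Trade.}
A $k$-unit valuation is a list of marginal values $V_1\ge\dots\ge V_k\ge0$, and holding $j$ units is worth $V_1+\dots+V_j$. The buyer's list $B$ and the seller's list $S$ are drawn independently from a distribution $F$. The $j$th unit sold is worth $B_j$ to the buyer and $S_{k+1-j}$ to the seller. At a price $p\ge0$, it is traded if and only if $S_{k+1-j}\le p\le B_j$. Since $B_j-S_{k+1-j}$ is non-increasing in $j$, a first-best allocation trades it whenever $B_j\ge S_{k+1-j}$.

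To treat all $k$ at once, we scale the stock to $1$ and identify a valuation with the step function $V(t)=V_{\lceil kt\rceil}$ on $(0,1)$. A valuation for a \emph{divisible} good is any non-increasing function $V:(0,1)\to[0,\infty)$. We denote this case by $k=\infty$; it contains all the others. We always assume $0<\E\int_0^1V(t)\dd t<\infty$.

\paragraph{Welfare.}
With this normalization, the welfare at price $p$ and the optimal welfare are
\begin{align*}
\W(p;F)&=\E\int_0^1\Big[S(1-t)+\big(B(t)-S(1-t)\big)\1_{S(1-t)\le p\le B(t)}\Big]\dd t,\\
\OPT(F)&=\E\int_0^1\max\{B(t),S(1-t)\}\dd t .
\end{align*}
We define $\rho_k=\inf_F\sup_p\W(p;F)/\OPT(F)$, where $F$ ranges over distributions of $k$-unit valuations. If a random price achieves a given ratio in expectation, then so does one of its realizations.

Call $F$ \emph{atomless} if no $V(t)$ has an atom. The \emph{$\eta$-smoothing} of $F$ adds $\eta U$ to all of an agent's marginal values, where $U$ is an independent uniform variable on $[0,1]$. It is atomless and has the same number of units. The following lemma, proved in the appendix, lets us restrict attention to atomless distributions.

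\begin{lem}\label{lem:atoms}
If every smoothing of $F$ has a price achieving a $\rho$ fraction of its optimal welfare, then so does $F$.
\end{lem}

\paragraph{Demand Profiles.}
Let $F$ be atomless. The \emph{demand profile} at level $x\ge0$ is $\phi_x(t)=\pr[V(t)>x]$, which is non-increasing in both $t$ and $x$. For a function $\phi$ on $(0,1)$, write
\[
f_\phi=2\int_0^{1/2}\phi(t)\dd t,\qquad g_\phi=2\int_{1/2}^1\phi(t)\dd t,\qquad d_\phi=\frac{f_\phi+g_\phi}2 .
\]
For $\phi=\phi_x$ we abbreviate these to $f(x)$, $g(x)$ and $d(x)$. Thus $d(x)$ is the expected fraction of the stock demanded at price $x$, and $g(x)\le d(x)\le f(x)$. All three functions are continuous and non-increasing, equal $1$ at $x=0$, and tend to $0$.

The matching of units is described by the symmetric bilinear form
\[
\ip\phi\psi=\int_0^1\phi(t)\,\psi(1-t)\dd t .
\]
We will repeatedly use Chebyshev's integral inequality: the average of a product of two monotone functions is at least the product of their averages if they move in the same direction, and at most that product if they move in opposite directions. Applying it on each half of $(0,1)$ gives, for non-increasing $\phi$ and $\psi$,
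\begin{equation}\label{eq:cheb}
\ip\phi\psi\le\frac{f_\phi g_\psi+g_\phi f_\psi}2
=d_\phi d_\psi-\frac{(f_\phi-g_\phi)(d_\psi-g_\psi)}2\le d_\phi d_\psi .
\end{equation}

The optimal welfare and the loss at a price have the following integral formulas, which we derive in the appendix:
\begin{equation}\label{eq:formulas}
\OPT(F)=\int_0^\infty\big(2d(x)-\ip{\phi_x}{\phi_x}\big)\dd x,\qquad
\OPT(F)-\W(p;F)=\int_0^\infty L(\phi_x,\phi_p)\dd x .
\end{equation}
Here
\begin{equation}\label{eq:L}
L(\phi,\psi)=\ip\phi{\psi-\phi}+(d_\phi-d_\psi)_+=
\begin{cases}
\ip\phi{\psi-\phi}&\text{if }\psi\ge\phi,\\
\ip{1-\phi}{\phi-\psi}&\text{if }\psi\le\phi .
\end{cases}
\end{equation}
For two units, we write valuations and profiles as pairs, so that $\ip{(f,g)}{(f',g')}=(fg'+gf')/2$.

\section{Main Results}

This section has three parts. The first gives a criterion for a price to be approximately optimal and applies it to a single quantile of demand. The second introduces a family of random prices and uses it to solve the two-unit case. The third tunes the same family for an arbitrary number of units. Throughout, $\rho\in[1/2,1]$ denotes the target ratio, and
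\[
\alpha=2(1-\rho).
\]

\subsection{Single-Quantile Approximation of Welfare}

All of our guarantees come from comparing the two integrands in \eqref{eq:formulas} level by level.

\begin{lem}\label{lem:level}
Let $F$ be atomless, let $p$ be a random price, and put $\psi=\E[\phi_p]$. If
\begin{equation}\label{eq:C}\tag{C}
\ip{\phi_x}\psi+\E\big[(d(x)-d(p))_+\big]\le\alpha\,d(x)+\rho\ip{\phi_x}{\phi_x}
\end{equation}
for every $x\ge0$, then $\E[\W(p;F)]\ge\rho\cdot\OPT(F)$. At a level $x$ with $p\ge x$ almost surely, \eqref{eq:C} is equivalent to
\begin{equation}\label{eq:C'}\tag{C$'$}
2\ip{1-\phi_x}{1-\psi}-2\rho\ip{1-\phi_x}{1-\phi_x}\le\alpha .
\end{equation}
\end{lem}

\begin{proof}
Write $\phi=\phi_x$. Condition \eqref{eq:C} is a rearrangement of $\E[L(\phi,\phi_p)]\le(1-\rho)(2d_\phi-\ip\phi\phi)$, so the first claim follows from \eqref{eq:formulas}. If $p\ge x$ almost surely, then $\E[L(\phi,\phi_p)]=\ip{1-\phi}{1-\psi}-\ip{1-\phi}{1-\phi}$. Together with $2d_\phi-\ip\phi\phi=1-\ip{1-\phi}{1-\phi}$, this gives the second claim.
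\end{proof}

\begin{thm}\label{thm:golden}
Let $F$ be atomless and $1\le k\le\infty$. Any price $p$ with $d(p)=(3-\sqrt5)/2$ achieves at least $(1+\sqrt5)/4\approx0.809$ of the optimal welfare in symmetric bilateral trade.
\end{thm}

\begin{proof}
Take $\rho=(1+\sqrt5)/4$, so that $\alpha=d(p)$ and $(1-\alpha)^2=\alpha$. For $x\ge p$, the second term of \eqref{eq:C} vanishes, and the first is at most $\alpha d(x)$ by \eqref{eq:cheb}. For $x<p$, put $A=1-\phi_x$ and $P=1-\phi_p$, so that $0\le A\le P$. Then
\[
2\ip AP-2\rho\ip AA\le2\ip AP-\ip AA=\ip PP-\ip{P-A}{P-A}\le\ip PP\le(1-\alpha)^2=\alpha,
\]
where the last inequality is Chebyshev's. This is \eqref{eq:C'}.
\end{proof}

For one unit, $A$ and $P$ are constants, and with $d(p)=\alpha$ the left side of \eqref{eq:C'} is at most $(1-\alpha)^2/(2\rho)$. This equals $\alpha$ at $\rho=(2+\sqrt2)/4$, so the criterion recovers the guarantee of \cite{KPV}. With two units, the analysis above cannot be sharpened.

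\begin{lem}
The ratio in Theorem~\ref{thm:golden} is tight for that price, already when $k=2$.
\end{lem}

\begin{proof}
Let $\alpha=(3-\sqrt5)/2$. Take the $\eta$-smoothing of the valuation that is $(1,0)$ with probability $1-\alpha$ and $(1+\eta,1+\eta)$ otherwise. The price is $p=1+\eta$, with $\phi_p=(\alpha,\alpha)$. We have $\phi_x=(1,\alpha)$ on $[\eta,1]$ and $\phi_x=0$ beyond $1+2\eta$. By \eqref{eq:formulas}, as $\eta\to0$ the optimal welfare tends to $1$ and the loss tends to $(1-\alpha)^2/2=\alpha/2$.
\end{proof}

\subsection{Best-Possible Approximation of Welfare for Two Units}

To improve on Theorem~\ref{thm:golden}, we spread the price out while keeping its expected demand at $\alpha$. The spread follows the quantiles of the \emph{lower half} of the marginal values.

Let $\theta:[0,1]\to[0,1]$ be continuous and non-decreasing with $\theta(0)=0$, and put $\Theta(z)=\int_0^z\theta$. Let $Z\ge0$ be a random variable with $\pr[Z>x]=\theta(g(x))$ for all $x\ge0$. The \emph{$\theta$-price with floor $p_0$} is
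\[
p=\max\{p_0,Z\}.
\]
Its expected demand $\E[d(p)]$ is continuous in $p_0$ and tends to $0$ as $p_0\to\infty$. We associate three numbers with this price:
\[
\g=g(p_0),\qquad\bar g=\E[g(p)],\qquad q=1-\E[f(p)].
\]
If $\E[d(p)]=\alpha$, then $q=1-2\alpha+\bar g$.

\begin{lem}\label{lem:theta}
Let $F$ be atomless. The $\theta$-price with floor $p_0$ satisfies $\bar g=\g-\Theta(\g)$. Moreover, for $x\ge p_0$, writing $f=f(x)$ and $g=g(x)$,
\[
\E\big[(d(x)-d(p))_+\big]\le\Theta(g)+\theta(g)\,\frac{f-g}2 .
\]
\end{lem}

\begin{proof}
Fix $x\ge p_0$. For $0<z\le g(x)$, let $x_z\ge x$ be the largest level with $g(x_z)=z$. Then $g(p)<z$ if and only if $Z>x_z$, and this event has probability $\theta(z)$. Integrating over $z$ gives
\[
\E\big[(g(x)-g(p))_+\big]=\Theta(g(x)).
\]
The case $x=p_0$ is the first claim. For the second, $(d(x)-d(p))_+$ vanishes unless $p>x$, an event of probability $\theta(g)$. On that event it is at most $g-g(p)+(f-g)/2$, because $d(p)\ge g(p)$.
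\end{proof}

We now define the two-unit constant:
\begin{equation}\label{eq:rhostar}
\rho^*=\min_{0\le\g\le1}r(\g),\qquad r(\g)=\frac{5-4\g+\g^2}{6-4\g-\g^2+\g^3}.
\end{equation}
The derivative $r'$ has the sign of $-\g^4+8\g^3-23\g^2+22\g-4$. This polynomial is concave on $[0,1]$, negative at $0$ and positive at $1$. Hence it has a unique root $\g^*\approx0.23495$ in that interval, and $\rho^*=r(\g^*)=0.820133\ldots$.

\begin{lem}\label{lem:two-lower}
For every distribution $F$ of two-unit valuations, some price achieves $\rho^*\cdot\OPT(F)$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:atoms}, we may assume that $F$ is atomless. Take $\rho=\rho^*$ and $\theta(z)=\min\{1,2\rho z\}$. If $\E[d(Z)]\le\alpha$, use the floor $p_0=0$. Otherwise choose $p_0$ so that $\E[d(p)]=\alpha$. We verify the criterion of Lemma~\ref{lem:level}.

Suppose that $x\ge p_0$, and write $\phi_x=(f,g)$. By \eqref{eq:cheb}, $\ip{\phi_x}\psi\le\alpha d(x)$. By Lemma~\ref{lem:theta},
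\[
\E\big[(d(x)-d(p))_+\big]\le\rho g^2+\rho g(f-g)=\rho fg=\rho\ip{\phi_x}{\phi_x}.
\]
Adding the two bounds gives \eqref{eq:C}.

Suppose now that $x<p_0$. Then $\E[d(p)]=\alpha<\E[d(Z)]$. In particular $\theta(\g)<1$, since otherwise $p=Z$ almost surely. Therefore $\bar g=\g-\rho\g^2$. Write $1-\phi_x=(A,C)$, where $0\le A\le C\le1-\g$. Condition \eqref{eq:C'} reads
\[
A(1-\bar g)+Cq-2\rho AC\le\alpha .
\]
The left side is affine in $A$, so it suffices to check $A=C$ and $A=0$. At $A=C$ it equals
\[
2(1-\alpha)C-2\rho C^2\le\frac{(1-\alpha)^2}{2\rho}<0.26<\alpha .
\]
At $A=0$ it is at most $(1-\g)q$. Substituting $\alpha=2-2\rho$, we find
\[
(1-\g)q-\alpha=(1-\g)(1-2\alpha+\g-\rho\g^2)-\alpha
=\rho\,(6-4\g-\g^2+\g^3)-(5-4\g+\g^2),
\]
which is nonpositive by \eqref{eq:rhostar}.
\end{proof}

The last step suggests a hard instance: it should pass through the profiles $(1,\g)$ and $(\g,\g)$. We add a rare agent who values \emph{both} units very highly, and choose the values so that the three useful price ranges lose the same amount.

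\begin{lem}\label{lem:two-upper}
For every $\g\in(0,1)$, we have $\rho_2\le r(\g)$.
\end{lem}

\begin{proof}
Put $a=2/(1-\g)$ and $h=2-\g$. For $0<\eta<\g$, put $H=a+1+h/\eta$, and let $F_\eta$ be the $\eta$-smoothing of
\[
V=\begin{cases}
(a,0)&\text{with probability }1-\g,\\
(a+1,a+1)&\text{with probability }\g-\eta,\\
(H,H)&\text{with probability }\eta .
\end{cases}
\]
As $x$ increases, $\phi_x$ passes through
\[
\sigma_0=(1,1),\quad\sigma_1=(1,\g),\quad\sigma_2=(\g,\g),\quad\sigma_3=(\eta,\eta),\quad\sigma_4=(0,0).
\]
It moves from each of these to the next along a line segment, over an interval of length $\eta$. It stays at $\sigma_1,\sigma_2,\sigma_3$ over intervals of lengths $a-\eta$, $1-\eta$ and $h/\eta-\eta$. By \eqref{eq:formulas}, the loss at any price $p$ is at least
\[
(a-\eta)L(\sigma_1,\phi_p)+(1-\eta)L(\sigma_2,\phi_p)+(h/\eta-\eta)L(\sigma_3,\phi_p).
\]
By \eqref{eq:L}, this expression is affine in $\phi_p$ on each segment. It does not decrease when $\phi_p$ moves from $\sigma_1$ to $\sigma_0$, or from $\sigma_3$ to $\sigma_4$. Its minimum is therefore attained at $\sigma_1$, $\sigma_2$ or $\sigma_3$. As $\eta\to0$, its values at these three profiles tend to
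\[
\frac{\g(1-\g)}2+\frac{h(1+\g)}2,\qquad
\frac{a(1-\g)^2}2+h\g,\qquad
\frac{a(1-\g)}2+\g(1-\g),
\]
and each of these equals $1+\g-\g^2$. Meanwhile $\OPT(F_\eta)\to a+(2\g-\g^2)+2h=a+4-\g^2$. Hence
\[
\rho_2\le1-\frac{1+\g-\g^2}{\frac2{1-\g}+4-\g^2}=r(\g).\qedhere
\]
\end{proof}

Taking $\g=\g^*$ and combining the two lemmas settles the two-unit case.

\begin{thm}\label{thm:two}
For symmetric bilateral trade of two units with non-increasing marginal values,
\[
\inf_F\ \sup_{p\ge0}\ \frac{\W(p;F)}{\OPT(F)}
=\min_{0\le\g\le1}\frac{5-4\g+\g^2}{6-4\g-\g^2+\g^3}=0.820133\ldots
\]
\end{thm}

\subsection{Approximations of Welfare for Any Number of Units}

With more than two units, a profile need not be constant on each half of $(0,1)$. Then $\ip\phi\phi$ can be smaller than $f_\phi g_\phi$, and both parts of the proof of Lemma~\ref{lem:two-lower} need to be replaced. In this subsection we fix
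\[
\rho=\frac9{11},\qquad\alpha=\frac4{11},
\]
and we use mixtures of the two functions
\[
\theta_0(z)=\min\Big\{\frac{24z^2}5,\frac3{10}\Big\},\qquad
\theta_1(z)=\min\Big\{\frac{5z}4,\frac3{10}\Big\},
\]
whose integrals we denote by $\Theta_0$ and $\Theta_1$. The first function is always safe at levels above the floor. The second helps more below the floor, but above the floor it needs some of the slack in \eqref{eq:cheb}.

\begin{lem}\label{lem:above}
Let $\phi:(0,1)\to[0,1]$ be non-increasing, and put $f=f_\phi$ and $g=g_\phi$. Then
\[
\Theta_0(g)+\theta_0(g)\,\frac{f-g}2\le\rho\ip\phi\phi
\qquad\text{and}\qquad
\Theta_1(g)+\big(\theta_1(g)-0.11\big)\frac{f-g}2\le\rho\ip\phi\phi .
\]
\end{lem}

Below the floor, one additional condition lets us recover the bound $(1-\g)q$ from the two-unit proof. For a $\theta$-price with floor $p_0$, define
\[
c=\pr[p>p_0]=\theta(\g),\qquad\tau=\E\big[g(p)\1_{p>p_0}\big]=\g\theta(\g)-\Theta(\g),
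\]
where the last equality follows from Lemma~\ref{lem:theta}.

\begin{lem}\label{lem:below}
Let $F$ be atomless, and let $p$ be a $\theta$-price with floor $p_0$, with $\E[d(p)]=\alpha$ and $c<1$. If
\begin{equation}\label{eq:below}
(1-\g)q\le\alpha\qquad\text{and}\qquad q\,(2\rho-1+c)\ge2\rho\,(c-\tau),
\end{equation}
then \eqref{eq:C'} holds at every $x<p_0$.
\end{lem}

It remains to choose the mixture and the floor together.

\begin{lem}\label{lem:choice}
For every atomless $F$ there are $w\in[0,1]$ and $p_0\ge0$ with the following property. For $\theta=w\theta_1+(1-w)\theta_0$, the $\theta$-price with floor $p_0$ satisfies $\E[d(p)]=\alpha$, $\bar g\le\alpha-0.11w$, and \eqref{eq:below}.
\end{lem}

In the other direction, the construction of Lemma~\ref{lem:two-upper} adapts to more units.

\begin{lem}\label{lem:upper}
If $k$ is even or $k=\infty$, then $\rho_k\le\rho^*$. If $k\ge3$ is odd, then $\rho_k\le\min\{5/6,\ \rho^*+O(1/k)\}$.
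\end{lem}

These four lemmas are proved in the appendix. Together they give our general result.

\begin{thm}\label{thm:all}
Consider symmetric bilateral trade with non-increasing marginal values, for any number of units or for a divisible good. For every distribution $F$, there is a price $p$ with
\[
\W(p;F)\ge\frac9{11}\cdot\OPT(F).
\]
Consequently, $0.81818<\rho_k<0.82014$ for every even $k$ and for $k=\infty$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:atoms}, we may assume that $F$ is atomless. Use the random price of Lemma~\ref{lem:choice}. Since $c\le3/10$, Lemma~\ref{lem:below} gives \eqref{eq:C'} at every $x<p_0$.

For $x\ge p_0$, write $f=f(x)$ and $g=g(x)$. Since $d_\psi=\alpha$ and $g_\psi=\bar g\le\alpha-0.11w$, inequality \eqref{eq:cheb} and Lemma~\ref{lem:theta} bound the left side of \eqref{eq:C} by
\[
\alpha\,d(x)+\Theta(g)+\big(\theta(g)-0.11w\big)\frac{f-g}2 .
\]
Averaging the two inequalities of Lemma~\ref{lem:above} with weights $1-w$ and $w$ shows that this is at most $\alpha d(x)+\rho\ip{\phi_x}{\phi_x}$. Lemma~\ref{lem:level} now gives the guarantee. The upper bound is Lemma~\ref{lem:upper}.
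\end{proof}

\section{Concluding Remarks}

Most of the single-unit guarantee of \cite{KPV} survives when symmetric agents trade many units. A second unit lowers the worst-case ratio from about $0.8536$ to about $0.8201$, and all further units together lower it by less than $0.002$. For atomless distributions, the random prices that achieve our bounds depend only on the two demand curves $f$ and $g$.

The main remaining question is whether $\rho_k=\rho^*$ for every even $k$. We conjecture that it is, but our handling of variation within the two halves of a profile loses too much to prove it. The exact values for odd $k\ge3$ are also open.

\begin{thebibliography}{99}\small
\bibitem{BD} L.~Blumrosen and S.~Dobzinski. (Almost) efficient mechanisms for bilateral trading. \emph{Games and Economic Behavior}, 2021. arXiv:1604.04876.
\bibitem{CW} Y.~Cai and J.~Wu. On the optimal fixed-price mechanism in bilateral trade. \emph{STOC}, 2023. arXiv:2301.05167.
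\bibitem{GGKLS} M.~Gerstgrasser, P.~W.~Goldberg, B.~de Keijzer, P.~Lazos and A.~Skopalik. Multi-unit bilateral trade. \emph{AAAI}, 2019. arXiv:1811.05130.
\bibitem{GdK} G.~Giambartolomei and B.~de Keijzer. \emph{AAAI}, 2026. Cited as reported in \cite{Lin}.
\bibitem{HR} K.~M.~Hagerty and W.~P.~Rogerson. Robust trading mechanisms. \emph{Journal of Economic Theory}, 1987.
\bibitem{JGC} T.~Jiang, M.~Gao and S.~Cai. Preprint, 2026. Cited as reported in \cite{Lin}.
\bibitem{KPV} Z.~Y.~Kang, F.~Pernice and J.~Vondr\'ak. Fixed-price approximations in bilateral trade. \emph{SODA}, 2022. arXiv:2107.14327.
\bibitem{Lin} T.~Lin, Y.~Shi, K.~Dong, J.~Li, S.~Yu and H.~Zhang. The exact welfare guarantee of fixed-price bilateral trade. arXiv:2609.35888, 2026.
\bibitem{LRW} Z.~Liu, Z.~Ren and Z.~Wang. Improved approximation ratios of fixed-price mechanisms in bilateral trades. \emph{STOC}, 2023. arXiv:2303.15711.
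\bibitem{McAfee} R.~P.~McAfee. The gains from trade under fixed price mechanisms. \emph{Applied Economics Research Bulletin}, 2008.
\bibitem{MS} R.~B.~Myerson and M.~A.~Satterthwaite. Efficient mechanisms for bilateral trading. \emph{Journal of Economic Theory}, 1983.
\end{thebibliography}

\appendix
\section{Omitted Proofs}

We begin with the formulas \eqref{eq:formulas}. Fix $t$, and write $b=B(t)$ and $s=S(1-t)$. By independence,
\[
\pr[\max\{b,s\}>x]=\phi_x(t)+\phi_x(1-t)-\phi_x(t)\phi_x(1-t).
\]
Integrating over $t$ and $x$ gives the formula for $\OPT(F)$.

The loss from this pair is $(b-s)_+=\int_0^\infty\1_{s\le x<b}\dd x$ if it does not trade, and $0$ if it does. For $x<p$, level $x$ is lost when $s\le x<b<p$, which has probability $(1-\phi_x(1-t))(\phi_x(t)-\phi_p(t))$. For $x\ge p$, it is lost when $p<s\le x<b$, which has probability $\phi_x(t)(\phi_p(1-t)-\phi_x(1-t))$. Integrating over $t$ gives the two cases of \eqref{eq:L}.

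\begin{proof}[Proof of Lemma~\ref{lem:atoms}]
Let $F_n$ be the $(1/n)$-smoothing of $F$, realized as $B^n=B+U/n$ and $S^n=S+U'/n$. Choose $p_n$ with $\W(p_n;F_n)\ge\rho\,\OPT(F_n)\ge\rho\,\OPT(F)$, and pass to a subsequence along which $p_n\to p\in[0,\infty]$. The gain
\[
\big(B^n(t)-S^n(1-t)\big)\1_{S^n(1-t)\le p_n\le B^n(t)}
\]
lies between $0$ and $B(t)+1$. Its limit superior is at most $(B(t)-S(1-t))\1_{S(1-t)\le p\le B(t)}$. If $p<\infty$, the reverse Fatou lemma gives $\W(p;F)\ge\rho\,\OPT(F)$. If $p=\infty$, it gives $\E\int_0^1S(t)\dd t\ge\rho\,\OPT(F)$, so every price works.
\end{proof}

In the next three proofs, $\rho=9/11$ and $\alpha=4/11$. We write $\avg$ for the average over $t\in(0,1/2)$.

\begin{proof}[Proof of Lemma~\ref{lem:above}]
For $0\le\ell\le u\le1$ and any real $m$,
\[
u\ell\ge2m\ell-m^2+m^2(u-\ell).
\]
Indeed, the difference of the two sides is affine in $u$, and it equals $(\ell-m)^2$ at $u=\ell$ and $\ell(1-m)^2$ at $u=1$. Put $u=\phi(t)$ and $\ell=\phi(1-t)$, and average over $t\in(0,1/2)$ to get
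\[
\ip\phi\phi\ge2mg-m^2+m^2(f-g).
\]
It therefore suffices to find, for each $i\in\{0,1\}$, a number $m$ with
\[
\Theta_i(g)\le\rho\,(2mg-m^2)\qquad\text{and}\qquad\theta_i(g)\le0.11\,i+2\rho m^2 .
\]

For $i=1$, take $m=1.48g$. Then $\rho(2mg-m^2)=\frac9{11}\cdot0.7696\,g^2\ge\frac58g^2\ge\Theta_1(g)$. Also
\[
0.11+2\rho m^2\ge0.11+3.58g^2\ge\tfrac54g\ge\theta_1(g),
\]
because $4\cdot0.11\cdot3.58>25/16$.

For $i=0$ and $g\le1/4$, take $m=12g/7$. Then
\[
\rho(2mg-m^2)=\tfrac{216}{539}g^2\ge\tfrac25g^2\ge\tfrac85g^3=\Theta_0(g),\qquad
2\rho m^2=\tfrac{2592}{539}g^2\ge\tfrac{24}5g^2=\theta_0(g).
\]
For $i=0$ and $g>1/4$, keep $m=3/7$. The second inequality is the same as at $g=1/4$. The first persists because $\Theta_0$ has slope $3/10<2\rho m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:below}]
Fix $x<p_0$. For $t\in(0,1/2)$, define
\[
A_t=1-\phi_x(t),\quad C_t=1-\phi_x(1-t),\quad y_t=1-\phi_{p_0}(1-t),\quad
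\tau_t=\E\big[\phi_p(1-t)\1_{p>p_0}\big].
\]
Then $0\le A_t\le C_t\le y_t\le1$, $\avg y_t=1-\g$ and $\avg\tau_t=\tau$. Since $1-\psi(1-t)=c-\tau_t+(1-c)y_t$, the left side of \eqref{eq:C'} equals
\[
\avg\Big[A_t\big(c-\tau_t+(1-c)y_t\big)+C_t\big(1-\psi(t)\big)-2\rho A_tC_t\Big].
\]
The functions $A_t$, $\tau_t$ and $1-\psi(t)$ are non-decreasing in $t$, while $C_t$ is non-increasing. Chebyshev's inequality gives $\avg A_t\tau_t\ge\tau\avg A_t$ and $\avg C_t(1-\psi(t))\le q\avg C_t$. So the left side of \eqref{eq:C'} is at most $(1-\g)q+\avg G(A_t,C_t,y_t)$, where
\[
G(A,C,y)=A\big(c-\tau+(1-c)y\big)-q(y-C)-2\rho AC .
\]
By the first condition in \eqref{eq:below}, it suffices to show that $G(A_t,C_t,y_t)\le0$ for every $t$.

Put $y_*=(c-\tau)/(2\rho-1+c)$. By this definition and the second condition in \eqref{eq:below},
\[
c-\tau+(1-c)y_*=2\rho y_*\le q .
\]
On the other hand, $f(p)\ge g(p)$ and $f(p_0)\ge1-y_t$ give $\E[f(p)]\ge\tau+(1-c)(1-y_t)$, that is, $q\le c-\tau+(1-c)y_t$. Since $c<1$, we conclude that $y_t\ge y_*$.

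We now show that $G\le0$ whenever $0\le A\le C\le y$ and $y_*\le y\le1$. Since $G$ is affine in $C$, it suffices to consider $C=y$ and $C=A$. In the first case,
\[
G(A,y,y)=-A\,(2\rho-1+c)(y-y_*)\le0 .
\]
In the second case, $G(A,A,y)$ is affine in $y\in[\max\{A,y_*\},1]$, so we check the possible endpoints.
\begin{itemize}
\item If $y=A\ge y_*$, we are back in the first case.
\item If $y=y_*\ge A$, then $G=(y_*-A)(2\rho A-q)\le0$.
\item If $y=1$, then $G\le A(1+q)-2\rho A^2-q\le(1+q)^2/(8\rho)-q$. This convex function of $q$ is negative at $3/11$ and at $1$, and $q=3/11+\bar g$ lies between these values.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:choice}]
Direct integration gives $\Theta_0(\g)=0.3\g-0.05$ for $\g\ge0.25$, and $\Theta_1(\g)=0.3\g-0.036$ for $\g\ge0.24$. By convexity, $\Theta_1(\g)\ge0.3\g-0.036$ for all $\g$.

We consider only floors with $\g\le\g_{\max}=(\alpha-0.05)/0.7=69/154$, and we tie the weight to the floor by
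\[
w=\min\Big\{1,\ \frac{\alpha-0.05-0.7\g}{0.096}\Big\}.
\]
Note that $w<1$ implies $\g>0.31$. Lemma~\ref{lem:theta} gives
\begin{align}
\bar g&\le0.7\g+0.036\le\alpha-0.11&&\text{if }w=1,\label{eq:w1}\\
\bar g&=0.7\g+0.05-0.014w=\alpha-0.11w&&\text{if }w<1.\label{eq:w0}
\end{align}
So $\bar g\le\alpha-0.11w$ in both cases.

At a floor with $\g=\g_{\max}$, we have $w=0$ and $\E[d(p)]\ge\bar g=\alpha$. As the floor rises from there, $w$ varies continuously, and the price is the mixture of the $\theta_1$-price and the $\theta_0$-price with weights $w$ and $1-w$. Hence $\E[d(p)]$ varies continuously and tends to $0$. Fix a floor at which it equals $\alpha$. Then $q=3/11+\bar g$, and it remains to verify \eqref{eq:below}.

\emph{The first condition.} If $w=1$, then \eqref{eq:w1} and the AM--GM inequality give
\[
(1-\g)q\le(1-\g)\Big(\frac3{11}+0.036+0.7\g\Big)\le\frac{(3/11+0.736)^2}{2.8}<0.3635<\alpha .
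\]
If $w<1$, then $0.7(1-\g)=17/44+0.096w$, and \eqref{eq:w0} gives $q=7/11-0.11w$. Therefore
\[
0.7(1-\g)q\le0.2459+0.0186w-0.01056w^2<0.2542<0.7\alpha .
\]

\emph{The second condition.} After multiplying by $11$, it reads $q(7+11c)\ge18(c-\tau)$.

If $\g\le0.24$, then $w=1$ and $c=5\g/4\le0.3$, so $\tau=0.4c^2$ and $\bar g=0.8c-0.4c^2$. Hence
\[
q(7+11c)-18(c-\tau)=\frac{21}{11}-9.4c+13.2c^2-4.4c^3 .
\]
This polynomial is decreasing on $[0,0.3]$ and exceeds $0.15$ at $c=0.3$.

If $\g>0.24$, then either $w=1$ or $\g>0.31$. In both cases $c=0.3$ and $\tau=0.05-0.014w\ge0.036$. Thus $\bar g=0.7\g+\tau>0.204$ and $q>0.476$. It follows that
\[
q(7+11c)>4.9>18\cdot0.264\ge18(c-\tau).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
As a function on $(0,1)$, a two-unit valuation is also a $k$-unit valuation when $k$ is even or infinite. So $\rho_k\le\rho_2=\rho^*$ in these cases.

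Let $k\ge3$ be odd, and put $u=(k+1)/(2k)\in[1/2,2/3]$. Take the instance of Lemma~\ref{lem:two-upper} with $\g=\g^*$, and move the step of the valuation $(a,0)$ from $1/2$ to $u$. This gives a $k$-unit instance. Among $\sigma_0,\dots,\sigma_4$, only $\sigma_1$ changes, and it changes on a set of measure $1/(2k)$. The three limiting losses and the limiting optimal welfare therefore change by $O(1/k)$, which gives $\rho_k\le\rho^*+O(1/k)$.

For the bound $5/6$, put $h=(1-u)/u$. Take the $\eta$-smoothing of the valuation that equals $\1_{t\le u}$ with probability $1-\eta$ and the constant $1+h/\eta$ otherwise. As in Lemma~\ref{lem:two-upper}, it suffices to consider the two profiles $\eta+(1-\eta)\1_{t\le u}$ and $\eta$ for $\phi_p$. As $\eta\to0$, the losses at these profiles tend to $hu$ and $1-u$, which are equal. The optimal welfare tends to $1+2h=(2-u)/u$. Hence
\[
\rho_k\le1-\frac{u(1-u)}{2-u}\le\frac56,
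\]
where the last inequality is equivalent to $(2u-1)(3u-2)\le0$.
\end{proof}

\end{document}
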